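# On the number of minimal teaching sets of $k$-threshold functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $\{0,1\}$-valued function on the grid $\{0,\dots,n-1\}^d$ is $k$-threshold if its true points are the grid solutions of $k$ linear inequalities. A set of points teaches such a function if the values at these points single it out among all $k$-threshold functions. For $k=1$ every function has exactly one inclusion-minimal teaching set. Zamaraeva showed that this remains true when $k$ is unrestricted, but that for $d=k=2$ a function can have $\Omega(n^2)$ of them. We ask how large the number can be. For $d=k=2$ we prove that the maximum is $\exp((\frac32+o(1))\,n\ln^2 n)$. For $d=2$ and every fixed $k\ge3$ it drops to $2^{\Theta(n)}$. For $2\le k<d$ it is $2^{\Theta(n^d)}$. We also show that for $d=k=2$ the largest minimal teaching set of a function with at least two true points has $(3+o(1))\,n\ln n$ elements. The planar upper bounds come from one identity, which holds at every non-essential false point of a minimal teaching set.

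## 1. Introduction

Write $E_n^d=\{0,\dots,n-1\}^d$. For $f:E_n^d\to\{0,1\}$ put $M_\nu(f)=f^{-1}(\nu)$ and $P(f)=\mathrm{Conv}(M_1(f))$. The points of $M_1(f)$ are *true* and those of $M_0(f)$ are *false*. The function is *$k$-threshold* if $M_1(f)$ is the intersection of $E_n^d$ with $k$ closed half-spaces. These functions form the class $\mathfrak T(d,n,k)$, and the union of the classes over all $k$ is $\mathfrak T(d,n,*)$.

Let $f$ belong to a class $\mathcal C$. A set $T\subseteq E_n^d$ is a *teaching set* of $f$ if every other member of $\mathcal C$ differs from $f$ somewhere on $T$. *Minimal* always means minimal under inclusion. A point is *essential* if changing $f$ at that point alone gives a member of $\mathcal C$. The set $S(f)$ of essential points lies in every teaching set. Let $J(f,\mathcal C)$ be the number of minimal teaching sets of $f$, and put
$$J(d,n,k)=\max_{f\in\mathfrak T(d,n,k)}J(f,\mathfrak T(d,n,k)).$$
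A learner who asks membership queries [1] can stop exactly when the queried points contain a minimal teaching set. Thus $J(f,\mathcal C)$ counts the irredundant certificates with which learning can end.

A threshold function is taught by its essential points [2, 3], so $J(d,n,1)=1$. In the plane there are three or four such points [4]. Zamaraeva [5] proved that minimal teaching sets are also unique in $\mathfrak T(d,n,*)$. In the same paper she found that uniqueness fails between these two extremes:
$$J(2,n,2)=\Omega(n^2).$$
Her sets consist of eight fixed points and one movable point. Later work on $\mathfrak T(2,n,2)$ bounded the cardinality of teaching sets [6], characterized the functions [7], and counted them asymptotically [8]. There are $\Theta(n^8)$ functions in this class. We know of no improvement of the quadratic bound and of no earlier nontrivial upper bound for $J(2,n,2)$.

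We determine the growth of $\ln J$ for every fixed $k$ in the plane, and for $k=2$ in every dimension $d\geq 2$. For fixed $d,k$ and $n\to\infty$,
$$\ln J(d,n,k)=\begin{cases}(\frac32+o(1))\,n\ln^2n, & d=2,\ k=2,\\ \Theta(n), & d=2,\ k\ge3,\\ \Theta(n^d), & 2\le k<d.\end{cases}$$
In the plane, then, two inequalities allow far more minimal teaching sets than any other number of inequalities. In the last case the trivial bound $2^{n^d}$ is sharp up to a constant factor in the exponent.

In the plane we use a known reformulation: separating points from a polygon by $k$ lines amounts to piercing circular arcs by $k$ points. This reformulation and the associated greedy procedure come from work on polygonal separation by Edelsbrunner and Preparata [9] and by Fischer and Simon [10]. We also use the standard view of essential points as walls in a parameter space (see, for example, [11]). The new step is to show that, next to a non-essential false point of a minimal teaching set, the greedy procedure closes up exactly.

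Section 2 contains three general propositions. Subsection 3.1 proves the closing identity (Lemma 5). Subsections 3.2, 3.3 and 3.4 treat the three cases above (Theorems 9, 12 and 13). Section 4 lists open problems.

## 2. General properties of minimal teaching sets

From now on $k\ge2$, and teaching sets and essential points refer to $\mathfrak T(d,n,k)$. The first proposition extends the argument of [5, Lemma 6].

**Proposition 1.** *Let $g\in\mathfrak T(d,n,k)$ and let $F$ be a rational affine subspace. The function with true set $M_1(g)\cap F$ belongs to $\mathfrak T(d,n,k)$.*

**Proof.** Take rational equations of $F$ and combine them with coefficients that are linearly independent over $\mathbb Q$. This gives an affine function $\varphi$ whose integer zeros are exactly the integer points of $F$. Add $C\varphi$ to the left side of one inequality of $g$ and $-C\varphi$ to the left side of another. Nothing changes on $F$. For large $C$, every grid point outside $F$ violates one of the two inequalities. ∎

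In particular, the indicators of single points and of segments with grid endpoints are $k$-threshold. So all points are essential for the zero function. A function with one true point also has a unique minimal teaching set [5, Lemma 9]. For upper bounds on $J$ we may therefore assume $|M_1(f)|\ge2$.

For a minimal teaching set $T$ of such a function we use the notation
$$T_\nu=T\cap M_\nu(f),\qquad K=\mathrm{Conv}(T_1),\qquad R=T_0\setminus S(f).$$

**Proposition 2.** *The set $T_1$ is the vertex set of $K$, and $|T_1|\ge2$. If $K$ is a segment, then $K=P(f)$. For distinct $s,t\in T_0$ we have $s\notin\mathrm{Conv}(K\cup\{t\})$.*

**Proof.** By convexity, a point of $T_1$ that is not a vertex could be deleted from $T$. Likewise $t$ could be deleted if $s\in\mathrm{Conv}(K\cup\{t\})$. If $K$ is empty, a point or a segment, then its indicator is $k$-threshold and agrees with $f$ on $T$, so it equals $f$. ∎

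Thus, for given $f$, the set $T$ is determined by $K$ and $R$. When $d=2$ there are $2^{O(n)}$ possibilities for $K$. Indeed, its vertices form four monotone chains, and each chain is determined by its two coordinate projections.

**Proposition 3.** *Let $Z,B_1,\dots,B_m$ be disjoint sets with all $|B_i|\ge2$. Suppose that for every choice of $x_i\in B_i$ the set $X=Z\cup\{x_1,\dots,x_m\}$ teaches $f$, and every teaching subset of $X$ contains at least $s$ of the $x_i$. Then $f$ has at least $2^s$ minimal teaching sets.*

**Proof.** Choose the $x_i$ uniformly and independently. The set $X$ always contains a minimal teaching set with at least $s$ points outside $Z$. Any given set of this kind lies in $X$ with probability at most $2^{-s}$. The union bound gives the claim. ∎

## 3. Counting minimal teaching sets

### 3.1. Non-essential points in the plane

Let $d=2$, and let $f,T,K,R$ be as above. Put $e_\theta=(\cos\theta,\sin\theta)$ and $h(\theta)=\max_{z\in K}\langle e_\theta,z\rangle$. The *arc* of a point $t\notin K$ is
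$$A(t)=\{\theta\in\mathbb R/2\pi\mathbb Z:\ \langle e_\theta,t\rangle>h(\theta)\}.$$
It is a nonempty open arc $(\alpha,\beta)$ of length at most $\pi$. The *sector* $C(t)$ is the set of directions of the vectors $t-z$ with $z\in K$. By duality of cones, $C(t)=[\beta-\frac\pi2,\ \alpha+\frac\pi2]$.

**Lemma 4.** *For distinct $s,t\in T_0$ we have $A(s)\not\subseteq A(t)$.*

**Proof.** Suppose $A(s)\subseteq A(t)=(\alpha,\beta)$. Then $\langle e_\theta,s\rangle\le h(\theta)$ for all $\theta\notin A(t)$. Also $h(\theta)=\langle e_\theta,t\rangle$ for $\theta=\alpha,\beta$.

If $\beta-\alpha<\pi$, each $e_\theta$ with $\theta\in A(t)$ is a positive combination of $e_\alpha$ and $e_\beta$, so $\langle e_\theta,s\rangle\le\langle e_\theta,t\rangle$. Hence $s\in\mathrm{Conv}(K\cup\{t\})$. If $\beta-\alpha=\pi$, then $K,s,t$ lie on one line, with $s$ and $t$ on the same side of $K$. Both conclusions contradict Proposition 2. ∎

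Let $m=|T_0|$, and assume $m\geq1$. Lift the arcs of $T_0$ to intervals $A_i=(\alpha_i,\beta_i)\subset\mathbb R$, $i\in\mathbb Z$. By Lemma 4 we can number them so that both $\alpha_i$ and $\beta_i$ increase strictly and $A_{i+m}=A_i+2\pi$. Let $t_i=t_{i+m}$ be the corresponding point, and let $C_i=[\beta_i-\frac\pi2,\alpha_i+\frac\pi2]$. Define the greedy map
$$r(i)=\min\{j:\ \alpha_j\ge\beta_i\}.$$
It is nondecreasing, $r(i)>i$, and $r(i+m)=r(i)+m$. We write $r^j$ for its $j$-th iterate.

**Lemma 5.** *If $t_i\in R$, then $r^k(i+1)=i+m$.*

**Proof.** We may take $i=0$. Describe a system of inequalities $\langle e_{\theta_j},x\rangle\le c_j$, $1\le j\le k$, by its parameters in $\mathbb R^{2k}$. Let $\Omega$ be the open set of systems that hold strictly on $T_1$ and fail at every point of $T_0\setminus\{t_0\}$. A system in $\Omega$ that fails at $t_0$ defines $f$, since $T$ is a teaching set.

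We claim that no path in $\Omega$ joins a system that holds at $t_0$ to one that fails there. Suppose such a path exists. Increasing the $c_j$ slightly, we may assume that its ends avoid the hypersurfaces $\langle e_{\theta_j},x\rangle=c_j$, where $x\in E_n^2$. Any two of these hypersurfaces meet in codimension two. So we can perturb the path to cross them finitely often and one at a time. The function defined by the system then changes at one point at a time. When its value at $t_0$ changes, we obtain a function that differs from $f$ only at $t_0$. This is impossible, as $t_0$ is not essential.

Since $T$ is minimal, some system in $\Omega$ holds at $t_0$. Its angles $\theta_1,\dots,\theta_k$ pierce the arcs of all points of $T_0\setminus\{t_0\}$. They have the following property.

$(*)$ *The angles cannot be moved continuously, piercing these arcs at all times, to a position where one of them lies in $A(t_0)$.*

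Otherwise, lower each $c_j$ to $h(\theta_j)+\varepsilon$ and then follow the motion, keeping $c_j=h(\theta_j)+\varepsilon$. By compactness, for small $\varepsilon>0$ this is a path of the forbidden kind.

In particular, no angle lies in $A(t_0)$. We may therefore lift and order the angles so that $\beta_0\le\theta_1\le\dots\le\theta_k\le\alpha_m$. Each of $A_1,\dots,A_{m-1}$ contains one of these numbers. Put $i_j=r^j(1)$. The $k+1$ intervals $A_{i_0},\dots,A_{i_k}$ are disjoint, so $i_k\ge m$.

Suppose $i_k>m$, and choose $l\le k$ with $i_{l-1}\le m<i_l$. For $j\le l$ we have $\theta_j<\beta_{i_{j-1}}$. This is clear if $i_{j-1}=m$. Otherwise it holds because the $j$ disjoint intervals $A_{i_0},\dots,A_{i_{j-1}}$ are pierced.

For $j=1,\dots,l$ in turn, increase $\theta_j$ to a value just below $\beta_{i_{j-1}}$, so that it lies in every $A_i$ with $i_{j-1}\le i<i_j$. During this move, the intervals with $1\le i<i_{j-1}$ are pierced by the angles moved earlier, and $\theta_j$ leaves no interval with $i\ge i_{j-1}$. At the end $\theta_l\in A_m$, contrary to $(*)$. Hence $i_k=m$. ∎

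**Corollary 6.** *Let $I=\{i\in\mathbb Z: t_i\in R\}$.*

1. *For $0\le j\le k$, the map $i\mapsto r^j(i+1)$ is strictly increasing on $I$ and induces an injection $R\to T_0$.*
2. *If $k=2$ and $a<b<c<e$ belong to $I$, then for some $j$ the interval $C_j-\pi$ lies strictly to the right of $C_a$ and strictly to the left of $C_e$. In particular, each direction belongs to the sectors of at most three points of $R$.*

**Proof.** The map in part 1 is nondecreasing and commutes with the shift by $m$. Its composition with $r^{k-j}$ is injective on $I$ by Lemma 5. This proves part 1.

For part 2 take $j=r(b+1)$. From $a+m<b+m=r(j)$ we get $\alpha_a+2\pi<\beta_j$. From $j<r(c+1)$ we get $\alpha_j<\beta_{c+1}\le\beta_e$. These are the two required inequalities. ∎

We will also need a lower bound on the length of a sector. Let $b(\theta)$ be the width of $K$ measured perpendicular to $e_\theta$. Every point of $K$ is within distance $\sqrt2\,n$ of a grid point $t$. Therefore
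$$b(\theta)\le\sqrt2\,n\,|C(t)|\qquad\text{for }\theta\in C(t).\tag{1}$$

### 3.2. Minimal teaching sets in $\mathfrak T(2,n,2)$

The main case is that of a segment $K$. Let its endpoints be $a$ and $a+\lambda v$, with $v$ primitive and $\lambda\ge1$. Put $p=\max(|v_1|,|v_2|)$, and say $p=|v_1|$. Give a point $X$ the coordinates
$$x=(X_1-a_1)/v_1,\qquad y=\det(v,X-a).$$
Then $K=[0,\lambda]\times\{0\}$. On the grid, $y$ is an integer with $|y|<2pn$. Any two values of $x$ differ by at most $(n-1)/p$, and they differ by an integer if the two points have the same $y$. The reflections $x\mapsto\lambda-x$ and $y\mapsto-y$ preserve these properties.

Call $t=(x,y)$ *upper* if $y>0$ and *lower* if $y<0$. The *slope interval* of such a point is
$$L(t)=\{(x-\xi)/y:\ 0\le\xi\le\lambda\}.$$
It is the sector $C(t)$, with each direction $(\Delta x,\Delta y)$ represented by $\Delta x/\Delta y$. Opposite directions are represented by the same number, so Corollary 6 gives the following.

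$(**)$ *Order any four upper points of $R$ by their slope intervals. Then the slope interval of some lower grid point lies strictly between the first interval and the fourth. The same holds with upper and lower exchanged.*

**Lemma 7.** *Let $f\in\mathfrak T(2,n,2)$ and $|M_1(f)|\ge2$. Every minimal teaching set of $f$ has at most $3n\ln n+O(n)$ points. The number of these sets is at most $\exp(\frac32n\ln^2n+O(n\ln n))$.*

**Proof.** Clearly $|T_1|\le2n$. There are also only $O(n)$ essential false points. If $P(f)$ has positive area, this follows from [5, Theorem 13], which gives $O(n)$ essential points even with respect to $\mathfrak T(2,n,*)$. If $P(f)$ is a segment, then $|y|\le1$ at each essential false point, by Pick's formula. It remains to bound the size of $R$ and the number of choices for it.

*Case 1: $K$ has positive area.* The differences of its vertices include independent integer vectors $u,u'$. The region $\{\rho e_\theta:\ \rho\geq0,\ \rho\, b(\theta)\le1\}$ lies in the parallelogram $\{z:\ |\det(z,u)|,|\det(z,u')|\le1\}$, whose area is at most $4$. So $\int_0^{2\pi}b^{-2}\,d\theta\le8$, and the Cauchy–Schwarz inequality gives $\int_0^{2\pi}b^{-1}\,d\theta\le4\sqrt\pi$. By (1) and Corollary 6,
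$$\frac{|R|}{\sqrt2\,n}\le\sum_{t\in R}\int_{C(t)}\frac{d\theta}{b(\theta)}\le12\sqrt\pi .$$
Thus $|R|=O(n)$, and this case contributes $\exp(O(n\ln n))$ sets.

*Case 2: $K$ is a segment.* At most two points of $T_0$ have $y=0$. Slope intervals have length at least $1/(2pn)$, so by $(**)$ only $O(n)$ points of $R$ have an interval that meets $[-1/p,1/p]$. All these points can be chosen in $\exp(O(n\ln n))$ ways.

The remaining points of $R$ form four families, according to the sign of $y$ and the sign of the slopes. The reflections permute the families. So it suffices to treat the family with $y>0$ and $L(t)\subset(1/p,\infty)$. For $t=(x,y)$ in this family put
$$\tau(t)=\ln\frac{ny}{px}.$$
Since $0<x<n/p$ and $x/y>1/p$, we have $0<\tau(t)<\ln n$ and $y<e^{\tau(t)}$.

Take four points of the family. Let $(x,y)$ be the last one, and let $(x',y')$ be the lower point given by $(**)$. Its slopes are positive, so $x'<0$. On the logarithmic scale, the slope intervals of these two points have total length
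$$\ln\frac{x}{x-\lambda}+\ln\frac{|x'|+\lambda}{|x'|}\ \ge\ \frac1x+\frac1{|x'|+1}\ \ge\ \frac4{x-x'+1}\ \ge\ \frac4n .$$
Hence the values of $\tau$ at the first and fourth points differ by at least $4/n$. It follows that each cell
$$4(i-1)/n<\tau\le4i/n,\qquad 1\le i\le\lceil\tfrac14n\ln n\rceil,$$
contains at most three points of the family. So the family has at most $\frac34n\ln n+3$ points.

The $i$-th cell meets at most $e^{4i/n}$ rows. In each row its values of $x$ span less than $n(1-e^{-4/n})<4$. The cell therefore has at most $4e^{4i/n}$ grid points, and the family can be chosen in at most
$$\prod_i\bigl(1+4e^{4i/n}\bigr)^3=\exp\bigl(\tfrac38n\ln^2n+O(n\ln n)\bigr)$$
ways. Combining the four families proves both assertions. ∎

Both bounds are attained asymptotically by a function with two true points. Translate the grid so that it contains $[-N,N]^2\cap\mathbb Z^2$, where $N=\lfloor(n-1)/2\rfloor$, and let
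$$M_1(f_0)=\{(0,0),(1,0)\}.$$
We use slope intervals with $\lambda=1$. For an integer $1\le M<N$, let $Z_M$ consist of $(-1,0),(0,0),(1,0),(2,0)$ and all grid points $t$ with $|y|=1$ and $L(t)\not\subseteq[-M,M]$.

**Lemma 8.** *Let $X\supseteq Z_M$ be a set of grid points. Suppose that the slope intervals of its upper points cover $[-M,M]$, and that so do those of its lower points. Then $X$ teaches $f_0$.*

**Proof.** Suppose that a $2$-threshold function $g\ne f_0$ agrees with $f_0$ on $X$. Then $g$ has a true point $(x,y)$ with $y\ne0$. The map $(x,y)\mapsto(1-x,-y)$ preserves slope intervals and exchanges the two cases, so we treat $y>0$.

The triangle with vertices $(0,0),(1,0),(x,y)$ meets row $1$ in $[\frac xy,\frac{x+y-1}y]$, which contains an integer $u$. So $g(u,1)=1$, and $-M<u\le M$ by the definition of $Z_M$. The points $(-M,1)$ and $(M+1,1)$ are false. Hence the two inequalities of $g$ have the form
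$$x\ge\sigma y+c,\qquad x\le\sigma'y+c'.$$
Row $0$ gives $-1<c\le0$ and $c'\ge1$. Row $1$ gives $-M<\sigma+c\le M$. Thus $-M<\sigma<M+1$.

The points $(M+1,1)$ and $(-M,-1)$ of $Z_M$ have slope interval $[M,M+1]$. So $X$ contains both an upper and a lower point with $\sigma\in L(t)$, that is, with $0\le x-\sigma y\le1$. If $\sigma\le\sigma'$, the upper point is true for $g$. Otherwise the lower point is true for $g$. Either way $g$ disagrees with $f_0$ on $X$. ∎

**Theorem 9.** *We have*
$$\ln J(2,n,2)=(\tfrac32+o(1))\,n\ln^2n.$$
*Over the functions in $\mathfrak T(2,n,2)$ with at least two true points, the largest cardinality of a minimal teaching set is $(3+o(1))\,n\ln n$. The function $f_0$ attains both asymptotics.*

**Proof.** Lemma 7 gives the upper bounds. For the lower bounds fix $0<\varepsilon<1/36$ and let $n$ be large.

*Good slopes.* Choose a finite union $\Gamma\subset(0,1)$ of disjoint closed intervals, of total length at least $1-\varepsilon$, that contains no fraction with denominator at most $\lceil1/\varepsilon\rceil$. Let $\|\cdot\|$ denote the distance to the nearest integer. For $c\in\mathbb Z+\Gamma$, Dirichlet's theorem gives $1\le q\le\lceil1/\varepsilon\rceil$ with $\|qc\|\le\varepsilon$. By compactness, $\|qc\|$ is at least a positive constant that depends only on $\varepsilon$ and $\Gamma$. Increasing $y$ in steps of $q$, we see that for some $W=W(\varepsilon)$, every run of $W$ consecutive integers contains a $y$ with $\|cy-\frac12\|\le\varepsilon$.

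*Construction.* Put $M=\lfloor N/\ln N\rfloor$. For each integer $j$ with $-M\le j<M$ put $Y=Y_j=\lfloor N/(|j|+2)\rfloor$. These numbers tend to infinity uniformly in $j$. Every integer point with $0<|y|\le Y$ and slope interval inside $[j,j+1]$ lies in the grid.

In each component of $j+\Gamma$ place a maximal arithmetic progression of *centres* with difference $(\frac13+4\varepsilon)/Y$. Label its terms upper and lower alternately. For each centre $c$ choose an integer point $t_c=(x,y)$, upper or lower according to the label, such that
$$(1-\varepsilon)Y\le|y|\le Y,\qquad |x-\tfrac12-cy|\le\varepsilon .$$
There are at least $\varepsilon Y/(2W)$ choices. The interval $L(t_c)$ has midpoint $(x-\frac12)/y$ and length $1/|y|$, so
$$\text{the endpoints of }L(t_c)\text{ are within }2\varepsilon/Y\text{ of }c\pm\tfrac1{2Y}.\tag{2}$$
In particular $L(t_c)\subset[j,j+1]$.

The *core* of a progression is the interval between its second and its penultimate term. Successive centres with the same label are $(\frac23+8\varepsilon)/Y<(1-4\varepsilon)/Y$ apart. By (2), the core is covered by the upper intervals and also by the lower intervals.

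Let $X$ consist of:

- the set $Z_M$;
- all the points $t_c$;
- for each $j$, all points with $|y|=Y_j$ whose slope interval lies in $[j,j+1]$ but not inside a core.

By Lemma 8, $X$ teaches $f_0$.

*Forced points.* Call a centre *inner* if it is not among the first seven or the last seven terms of its progression. It is then more than $2/Y$ away from the ends of the core. For an inner upper centre $c$, put $[s,s']=[c-\frac1{6Y},c+\frac1{6Y}]$ and define $g_c$ by
$$sy\le x\le s'y+1.$$
This function agrees with $f_0$ on row $0$. An upper point $t$ is true for $g_c$ exactly when $L(t)$ meets $[s,s']$. A lower point is true exactly when $L(t)$ contains $[s,s']$. So $g_c(t_c)=1$.

All other points of $X$ outside row $0$ are false for $g_c$:

- By (2), any other upper interval of the same progression is at least $(\frac16+6\varepsilon)/Y$ away from $c$. It therefore misses $[s,s']$.
- A lower interval of the same progression extends past $c$ by at most $(\frac16-2\varepsilon)/Y$. It therefore does not contain $[s,s']$.
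- Every remaining interval either avoids $(j,j+1)$, or has length at most $(1+4\varepsilon)/Y$ and contains a point outside this core. In both cases it misses $[s,s']$.

For an inner lower centre the same argument applies after the map $(x,y)\mapsto(1-x,-y)$.

Hence any minimal teaching set $T\subseteq X$ contains $t_c$ for every inner centre $c$. Moreover, $t_c$ is the only point of $T$ at which $g_c\ne f_0$, and $g_c$ does not depend on our choices. So different choices at the inner centres give different minimal teaching sets.

*Counting.* The interval $[j,j+1]$ contains at least $(3-O(\varepsilon))Y_j$ inner centres, and
$$\sum_jY_j=(1+o(1))\,n\ln n,\qquad\sum_jY_j\ln Y_j=(\tfrac12+o(1))\,n\ln^2n .$$
We obtain at least $\exp((\frac32-O(\varepsilon))\,n\ln^2n)$ minimal teaching sets, each with at least $(3-O(\varepsilon))\,n\ln n$ points. Since $\varepsilon$ is arbitrary, the theorem follows. ∎

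### 3.3. Minimal teaching sets in $\mathfrak T(2,n,k)$ for $k\ge3$

The *lattice width* $w$ of $K$ is the minimum of $\max_{z,z'\in K}\langle a,z-z'\rangle$ over nonzero integer vectors $a$. Clearly $w<n$. For $k=2$ the largest sets $R$ occurred with $w=0$. A third inequality rules this out.

**Lemma 10.** *Let $k\ge3$, $f\in\mathfrak T(2,n,k)$ and $|M_1(f)|\ge2$. Every minimal teaching set of $f$ satisfies $|R|\le6(w+1)$. The number of these sets is $2^{O(n)}$, with a constant independent of $k$.*

**Proof.** Let $a$ attain the lattice width. Let $U$ be the set of those $t\in T_0$ whose arc contains neither of the directions $\pm a$. These points lie on the $w+1$ lines $\langle a,x\rangle=c$, $c\in\mathbb Z$, that meet $K$. By Proposition 2, each such line carries at most one point of $T_0$ on each side of $K$. So $|U|\le2(w+1)$.

Let $t_i\in R$. By Lemma 5, the $k$ disjoint intervals $A_{r^j(i+1)}$, $0\le j<k$, lie between $\alpha_{i+1}$ and $\alpha_i+2\pi$. They are therefore disjoint on the circle as well, and at least $k-2$ of them belong to points of $U$. By Corollary 6, each point of $U$ arises at most once for each $j$. Hence $(k-2)|R|\le k|U|$, which gives the first assertion.

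We now fix $K$ and count the sets $R$. If $w=0$ there are polynomially many, so let $w\ge1$. Let $\delta=\min_\theta b(\theta)$ be the Euclidean width of $K$. Use orthonormal axes such that $K$ has width $\delta$ along the first one. For every $Q>0$, Minkowski's theorem gives a nonzero integer vector whose components in these axes are at most $Q$ and $1/Q$ in absolute value. So $w\le Q\delta+\sqrt2\,n/Q$. Optimizing $Q$ gives $\delta\ge w^2/(4\sqrt2\,n)$. By (1), every sector has length at least $w^2/(8n^2)$.

Put $q=\lceil16n^2/w^2\rceil$ and consider the $8q$ integer vectors of maximum norm $q$. Consecutive vectors make an angle of at most $1/q$, so every sector contains two consecutive vectors $v,v'$. Assign one such pair to each grid point outside $K$, and call it the *type* of the point.

Let $t\ne t'$ be points of $R$ of the same type, and write $t'-t=\mu v+\mu'v'$. For $\theta\in A(t)$, both $\langle e_\theta,v\rangle$ and $\langle e_\theta,v'\rangle$ are positive. So $\mu,\mu'\ge0$ would give $A(t)\subseteq A(t')$, contrary to Lemma 4. By symmetry we conclude that $\mu\mu'<0$. Thus $\det(v,\cdot)$ and $\det(v',\cdot)$ order the points of this type strictly and in the same way. These points are therefore determined by the two sets of values of the determinants.

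The values are integers of modulus at most $2qn$. So $R$ is determined by two subsets, each of size at most $12w$, of a set of $8q(4qn+1)=O(n^5/w^4)$ pairs (type, value). A set of size $u\ge s$ has at most $(eu/s)^s$ subsets of size at most $s$. The number of sets $R$ is thus at most
$$(Cn^5/w^5)^{24w}=2^{O(n)},$$
because $(n/w)^w\le e^n$. There are $2^{O(n)}$ choices of $K$, and the lemma follows. ∎

For the lower bound we choose a few points that leave two alternatives. Either the $k$ lines define $f$, or they form a second polygon whose sides can rotate. The second alternative can be excluded in exponentially many ways.

**Lemma 11.** *For every fixed $k\ge3$ we have $J(2,n,k)\ge2^{\Omega(n)}$.*

**Proof.** Indices $i$ are taken modulo $k$.

*A fixed configuration.* Take a convex polygon $P$ with rational vertices $V_1,\dots,V_k$ in counterclockwise order. Put
$$\xi_i=V_{i+1}-V_i,\qquad p_i=\tfrac12(V_i+V_{i+1}),\qquad z_i^\pm=p_i\pm\tfrac13\xi_i .$$
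The points $z_1^-,z_1^+,\dots,z_k^-,z_k^+$ are the vertices of a convex $2k$-gon $D$. Each diagonal of $D$ has some $p_i$ strictly on each side, so it crosses a segment $p_ip_j$.

Call the edge $z_{i-1}^+z_i^-$ the $i$-th *chord*. It has the direction of $V_{i+1}-V_{i-1}$, and $\det(V_{i+1}-V_{i-1},V_{i+2}-V_i)>0$. So the lines of the chords bound a convex $k$-gon. Its vertices lie outside $P$, one beyond each side, and the $p_i$ lie in its interior.

For a point $q_i$ near the midpoint of the $i$-th chord, let $\ell_i(\theta)$ be the oriented line through $q_i$ whose direction is that of the chord turned counterclockwise by $\theta$. Let $H_i(\theta)$ be the closed half-plane on its left, and put $Q(\theta_1,\dots,\theta_k)=\bigcap_iH_i(\theta_i)$. By continuity and the inverse function theorem, there is $\rho>0$ such that the following hold whenever each $q_i$ is within $\rho$ of its midpoint and all angles lie in $[-2\rho,2\rho]$.

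- (a) $Q(\theta)$ contains all the points $p_i$ and $q_i$.
- (b) The maps $\Phi_i(\alpha,\beta)=\ell_i(\alpha)\cap\ell_{i+1}(\beta)$ are diffeomorphisms onto compact sets that are disjoint from each other and from $P$.
- (c) $\Phi_i(\alpha,\beta)\in Q(\theta)$ if and only if $\theta_i\le\alpha$ and $\theta_{i+1}\ge\beta$.

Fix rational points $q_i$ in the interior of $D$, very near the midpoints. Then fix a small $\rho'\in(0,\rho)$. This can be done so that two more properties hold, even after a sufficiently small perturbation of the ends of the chords.

- (d) A closed half-plane that contains $q_i$ and misses both ends of the $i$-th chord contains $H_i(\theta)$ for some $|\theta|\le\rho$.
- (e) For $|\theta|\le\rho'$, the half-plane $H_i(\theta)$ misses both ends of that chord.

*The function.* Scale the configuration by an integer $N=\Theta(n)$ that clears all denominators, and translate the grid so that everything lies well inside it. Write $N\xi_i/3=\mu_iv_i$ with $v_i$ primitive and $\mu_i>0$. Fix an integer vector $v_i'$, independent of $N$, with $\det(v_i,v_i')=1$. Put
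$$u_i^+=(\mu_i+1)v_i+v_i',\qquad u_i^-=\mu_iv_i+v_i',\qquad Z_i^\pm=Np_i\pm u_i^\pm .$$
Then $\det(u_i^+,u_i^-)=1$ and $Z_i^\pm=Nz_i^\pm+O(1)$.

Let $G_i$ be any closed half-plane that contains $Np_i$ and misses both $Z_i^\pm$. Such half-planes exist, as the three points are not collinear. The boundary of $G_i$ meets the segment from $Np_i$ to $Z_i^+$, and its direction lies between $u_i^+$ and $u_i^-$. So $G_i/N$ tends to the half-plane of the $i$-th side of $P$, uniformly over the choices of $G_i$.

Every integer point has the form $Np_i+su_i^++s'u_i^-$ with $s,s'\in\mathbb Z$. There are three cases.

- If $s\le0\le s'$, the point lies in $G_i$.
- If $s\ge0\ge s'$ and $(s,s')\ne(0,0)$, it lies outside $G_i$.
- If $ss'>0$ and the point is in the grid, then after division by $N$ it equals $p_i+\frac{s+s'}3\xi_i+o(1)$, with $|s+s'|\ge2$. This is beyond an end of the $i$-th side by at least a sixth of that side. For large $N$ the point lies outside $G_{i-1}\cap G_{i+1}$.

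Consequently the grid points of $\bigcap_iG_i$ do not depend on the choice of the $G_i$. Let $f$ be their indicator. For large $N$ it is true at all $Np_i$ and $Nq_i$. It is false at all $Z_i^\pm$ and on the images of the maps $N\Phi_i$.

*The blocks.* Let $Z$ consist of the $4k$ points $Np_i,Nq_i,Z_i^\pm$. Put $\eta=C/N$, where $C$ is a large constant. For integers $j$ with $|j\eta|\le\frac32\rho$, let $B_{ij}$ be the set of integer points $N\Phi_i(\alpha,\beta)$ with
$$(j+1)\eta<\alpha<(j+2)\eta,\qquad(j-1)\eta<\beta<j\eta .$$
By (b), these sets are disjoint from each other and from $Z$, and for large $C$ each has at least two points. Choose any $x_{ij}\in B_{ij}$ and put $X=Z\cup\{x_{ij}\}$.

*The set $X$ teaches $f$.* Let $g\in\mathfrak T(2,n,k)$ agree with $f$ on $X$. By the property of the diagonals of $D$, a half-plane of $g$ can miss two of the points $Z_i^\pm$ only if they are cyclically consecutive. All $2k$ points are missed. So the $k$ half-planes determine a perfect matching of the $2k$-cycle, and there are only two such matchings.

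If the pairs are $\{Z_i^-,Z_i^+\}$, then $g=f$ by the definition of $f$. Otherwise (d) shows that $g$ is true on $NQ(\theta)$ for some $\theta$ with all $|\theta_i|\le\rho$. The indices are cyclic, so $\theta_i\le\theta_{i+1}$ for some $i$. For $j=\lfloor\theta_i/\eta\rfloor$, property (c) gives $x_{ij}\in NQ(\theta)$. This contradicts $g(x_{ij})=0$.

*Many of the $x_{ij}$ are needed.* For an integer $s$ with $|4ks\eta|\le\rho'/2$, put $\theta_i=4(ks-i)\eta$ for $i=1,\dots,k$. Let $g_s$ be the indicator of $NQ(\theta)$. By (a) and (e), it agrees with $f$ on $Z$. As just shown, it is true at some $x_{ij}$, so $g_s\ne f$.

For $1\leq i<k$ we have $\theta_i-\theta_{i+1}=4\eta$, whereas $\alpha-\beta<3\eta$ in every block. So $g_s(x_{ij})=0$ by (c). For $i=k$, property (c) shows that $g_s(x_{kj})=1$ only if
$$4k(s-1)-1\le j\le4ks-4 .$$
These ranges are disjoint for different $s$. There are $\Omega(N)$ values of $s$, so every teaching subset of $X$ contains $\Omega(N)$ of the $x_{ij}$. Proposition 3 completes the proof. ∎

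Lemmas 10 and 11 give the following result.

**Theorem 12.** *There is an absolute constant $C$, and for each $k\ge3$ a constant $c_k>0$, such that for all $n\geq n_0(k)$*
$$2^{c_kn}\le J(2,n,k)\le2^{Cn}.$$

### 3.4. Minimal teaching sets in $\mathfrak T(d,n,k)$ for $k<d$

Here we take for $P(f)$ a simplex of codimension at least two. Many subspaces of one higher dimension contain it, and each of them offers independent choices.

**Theorem 13.** *For fixed $2\le k<d$ we have $J(d,n,k)=2^{\Theta(n^d)}$.*

**Proof.** Only the lower bound needs proof. Put $m=k-1$ and $N=\lfloor(n-1)/2\rfloor$. Translate the grid so that it contains the integer points of $[-N,N]^d$ and lies in $[-N,N+1]^d$. Write points as $(x,y)\in\mathbb Z^m\times\mathbb Z^{d-m}$, and let $|\cdot|$ be the maximum norm. The simplex
$$\Delta=\{x\in\mathbb R^m:\ x_i\ge0,\ \textstyle\sum_ix_i\le3m\}$$
has $k$ facets and contains $[0,3]^m$. By Proposition 1, the indicator $f$ of $\Delta\times\{0\}$ is $k$-threshold.

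Let $V$ be the set of primitive vectors $v\in\mathbb Z^{d-m}$ with $\frac25N\le|v|\le\frac12N$. Since $d-m\ge2$, primitive vectors have positive density, so $V$ has $\Theta(N^{d-m})$ elements. For large $N$, the only multiples of $v\in V$ that occur as $y$ in the grid are $0,\pm v,\pm2v$.

Obtain $Z$ from the grid by deleting, for every $v\in V$, all points $(x,2v)$ and all points $(x,v)$ with $|x|\le N/4$. As blocks take all the cubes $(2a+\{0,1\}^m)\times\{2v\}$, with $a\in\mathbb Z^m$ and $v\in V$, that lie in the grid. Let $X$ consist of $Z$ and one point from each block.

*The set $X$ teaches $f$.* Let $g\in\mathfrak T(d,n,k)$ agree with $f$ on $X$. Its inequalities cut out a polyhedron $\Sigma\supseteq\Delta$ in the subspace $y=0$. If $\Sigma$ contained a point $z$ with $|z|=12m$, then $\frac12(z+\Delta)\subseteq\Sigma$ would contain a grid point outside $\Delta$, which is impossible. So $|z|<12m$ on $\Sigma$.

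Thus $\Sigma$ is a simplex, and the slacks of the $k$ inequalities on it are positive multiples of its barycentric coordinates. In particular, every nonnegative vector in $\mathbb R^k$ is a nonnegative multiple of the slack vector of some point of $\Sigma$.

Suppose $g\ne f$. If $g$ is true at some $(z,2v)$ with $v\in V$, it is also true at an integer point of $\frac12(z+\Delta)\times\{v\}$. So in any case $g$ has a true point $(x_0,v)$ with $v\in V$ and $|x_0|\le N/4$. Its slack vector is $\kappa\ge0$ times that of some $x_1\in\Sigma$.

Put $u=x_0-x_1$. Translation by $(u,v)$ changes the slacks by $\kappa-1$ times the slack vector of $x_1$. Hence one of the translations $\pm(u,v)$ decreases no slack. It follows that $g$ is true on $(\Delta+2u)\times\{2v\}$ or on $(\Delta-2u)\times\{-2v\}$. Since $|2u|\le N/2+24m$, each of these sets contains a whole block, and therefore a false point of $X$. This is a contradiction.

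*Many block points are needed.* For $v\in V$ and an integer vector $u$ with $|u|\le N/5$, let $g_{u,v}$ be the indicator of the prism
$$\{(x+\tau u,\ \tau v):\ x\in\Delta,\ \tau\in\mathbb R\}.$$
The prism is defined by $k$ inequalities inside the rational subspace $\mathbb R^m\times\mathbb Rv$. So $g_{u,v}$ is $k$-threshold by Proposition 1. It agrees with $f$ on $Z$ and differs from $f$ at $(u,v)$. Every teaching subset of $X$ must therefore contain a block point of this prism.

There are $\Theta(N^d)$ pairs $(u,v)$, and each block point lies in the prisms of only $O(1)$ pairs. So every teaching subset of $X$ has $\Omega(N^d)$ block points. Proposition 3 gives the result. ∎

## 4. Open problems

We have found the order of $\ln J(d,n,k)$ for $d=2$ and for $k<d$. The case $k\ge d\ge3$ remains open. Proposition 1 lets one embed the construction of Lemma 11 in a coordinate plane, which gives $\ln J=\Omega(n)$ there, while the trivial upper bound is $O(n^d)$. Is $k<d$ necessary for $\ln J(d,n,k)=\Theta(n^d)$?

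In the plane we determined the leading constant only for $k=2$. For $k\ge3$ we do not know whether $\ln J(2,n,k)/n$ converges, or how its limit would depend on $k$.

## References

[1] D. Angluin, Queries and concept learning, Machine Learning 2 (1988), 319–342.

[2] M. Anthony, G. Brightwell, J. Shawe-Taylor, On specifying Boolean functions by labelled examples, Discrete Applied Mathematics 61 (1995), 1–25.

[3] V. N. Shevchenko, N. Yu. Zolotykh, Lower bounds for the complexity of learning half-spaces with membership queries, Lecture Notes in Computer Science 1501 (1998), 61–71.

[4] M. A. Alekseyev, M. G. Basova, N. Yu. Zolotykh, On the minimal teaching sets of two-dimensional threshold functions, SIAM Journal on Discrete Mathematics 29 (2015), 157–165.

[5] E. Zamaraeva, On teaching sets of $k$-threshold functions, arXiv:1502.04340.

[6] E. M. Zamaraeva, On teaching sets for 2-threshold functions of two variables, Journal of Applied and Industrial Mathematics 11 (2017), 130–144.

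[7] E. Zamaraeva, J. Žunić, A characterization of 2-threshold functions via pairs of prime segments, arXiv:2007.03986.

[8] E. Zamaraeva, J. Žunić, Asymptotics of the number of 2-threshold functions, Information and Computation, DOI 10.1016/j.ic.2021.104742.

[9] H. Edelsbrunner, F. P. Preparata, Minimum polygonal separation, Information and Computation 77 (1988), 218–232.

[10] P. Fischer, H. U. Simon, Separation problems and circular arc systems, Graph-Theoretic Concepts in Computer Science (WG 1990), DOI 10.1007/3-540-53832-1_47.

[11] M. Anthony, Chamber geometry and specification numbers of Boolean threshold functions, arXiv:2606.29477.
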